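\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{A sharp threshold for the number of PDE solves in A-optimal design of linear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many forward and adjoint solves are needed to find a nearly A-optimal sensor placement for a Bayesian linear inverse problem whose forward map is a black box. The task is to choose $k$ of $n_s$ candidate sensors, each observing at $n_t$ times, so that the trace of the posterior covariance is within a factor $\alpha$ of the best binary design. As $n_s/k\to\infty$, the worst-case number of solves is
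\[
 kn_t+(1+o(1))\,\frac{2k\log(n_s/k)}{\log\alpha-1+1/\alpha},
\]
uniformly in $k$ and $n_t$. This cost is attained by forward solves on independent prior samples, with no adjoints and no assumption of low rank. Below it, every adaptive randomized algorithm, with or without adjoints, has exponentially small success probability on a suitable family of problems. We also obtain the optimal order for the uncertainty reduction criterion, and the sharp adaptive matrix--vector complexity of sparse least squares.
\end{abstract}

\noindent\textbf{Key words.} Bayesian inversion; A-optimal design; sensor placement; randomized matrix methods; query complexity.

\noindent\textbf{AMS subject classifications.} 62K05, 35R30, 68Q17, 68W20, 62F15.

\section{Introduction}
The parameters of a mathematical model are often inferred from a small number of expensive measurements, and the quality of the inference depends on where the measurements are taken. Optimal experimental design (OED) makes this choice before data are collected. When the model is a partial differential equation (PDE), the design computation is itself expensive, and its cost is customarily counted in PDE solves.

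As an example, suppose that the initial state of a contaminant plume is to be recovered from concentration readings. There are $n_s$ candidate sites, a sensor reports at $n_t$ times, and we can afford $k$ sensors. One forward solve predicts the readings at all sites for one initial state. One adjoint solve gives the sensitivity of one linear combination of readings to the whole initial state. The A-optimal design solves
\begin{equation}\label{eq:problem}
 \min_{S\subset\{1,\dots,n_s\},\ |S|=k}\Psi(S),\qquad \Psi(S)=\tr\Gamma_{\rm post}(S),
\end{equation}
where $\Gamma_{\rm post}(S)$ is the posterior covariance given the data from the sensors in $S$.

Herman, Alexanderian, and Saibaba \cite{HAS} treat this problem with randomized low-rank estimators and reweighted $\ell_1$-minimization, and they compare several methods by their number of PDE solves. Each method either spends as many solves as it takes to assemble the forward map, or relies on a small numerical rank. None comes with a bound on the quality of the resulting binary design. This article answers the question behind that comparison: how many PDE solves does a provably good solution of \eqref{eq:problem} require?

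\paragraph{Related work.}
Methods for large-scale A-optimal design use trace estimation, low-rank approximation, and relaxation of the binary constraint \cite{HMLT,APSG,HAS,Aarset}. Ensembles of forward runs have long been used to target observations in meteorology \cite{BEM}. Eswar, Rao, and Saibaba \cite{ERS} give an adjoint-free sketching method for D-optimal design. Saibaba and Ipsen \cite{SI} bound the number of Hutchinson probes needed to estimate a trace uniformly over all designs; this counts probes and not solves. We know of no earlier lower bound on the number of solves for \eqref{eq:problem}.

The closest result is due to Mai et al.\ \cite{Mai}. They show that an \emph{oblivious sketch} for $k$-sparse least squares with $n_s$ columns needs $\Theta(\varepsilon^{-2}k\log(n_s/k))$ rows for accuracy $1+\varepsilon$. In our terms, this concerns forward solves whose inputs are fixed in advance. It does not constrain subspace iteration, Krylov methods, greedy selection, or gradient-based optimization, which use adjoints and choose each solve in light of the previous ones. Lower bounds against such algorithms are known for eigenvalue problems, rank, and linear systems \cite{SER,SWYZ,BHSW,DEM}.

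Our proof borrows Gaussian conditioning and truncated likelihood ratios from the work of Simchowitz, El Alaoui, and Recht \cite{SER}. Truncated second moments were used to find all-or-nothing thresholds for nonadaptive data in \cite{RXZ,NZ}. The sparse negatively spiked Gaussian model appears in \cite{DKWB}, as a hard instance for certifying restricted isometry.

\paragraph{Our approach and contributions.}
Throughout, logarithms are natural and
\begin{equation}\label{eq:LD}
 L=k\log(n_s/k),\qquad D(\alpha)=\tfrac12\big(\log\alpha-1+1/\alpha\big).
\end{equation}
For orientation, $1/D(2)\approx10.4$, and $1/D(1+\varepsilon)\sim4/\varepsilon^2$ as $\varepsilon\to0$.
\begin{enumerate}
\item We show that $kn_t+(1+\delta)L/D(\alpha)$ forward solves suffice to solve \eqref{eq:problem} within a factor $\alpha$; see section~\ref{sec:upper}. The bound does not involve the parameter dimension, the noise level, or the spectrum. It follows quickly from a classical property of Wishart matrices.
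\item Our main result is that $kn_t+(1-\delta)L/D(\alpha)$ solves do not suffice for any algorithm; see section~\ref{sec:lower}. In the worst case, adjoints and adaptivity therefore do not improve even the leading constant. The new ingredients are a comparison between the likelihood ratios of two hidden designs along an adaptive sequence of solves, and a clustering lemma that turns this comparison into a bound on what adjoint solves can find.
\item We show that relative accuracy $\varepsilon$ in the uncertainty reduction, the objective used in \cite{HAS}, costs $kn_t+\Theta(L/\varepsilon^2)$ solves. We also extend the lower bound of \cite{Mai} to adaptive two-sided access, and find its constant; see section~\ref{sec:other}.
\end{enumerate}
These results count solves only. Our algorithm ends with a combinatorial search that needs no solves but may take exponential time. Classical A-optimal design is NP-hard even when the forward map is given explicitly \cite{NST}.

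\section{Preliminaries}
This section fixes the problem and the cost model, and lists the standard facts that we use.

\subsection{Bayesian linear inverse problems}
We consider a discretized linear inverse problem with a Gaussian prior and uncorrelated Gaussian noise. After centering and whitening the parameter and the noise, it reads
\[
 y=\F x+\epsilon,\qquad x\sim\mathcal N(0,I_n),\qquad \epsilon\sim\mathcal N(0,I_{n_sn_t}).
\]
Here $\F\in\R^{n_sn_t\times n}$ is the prior-preconditioned forward operator of \cite{HAS}, with its rows divided by the noise levels. A \emph{design} is a set $S$ of $k<n_s$ sensors. We write $\F_S$ for the $kn_t$ rows that belong to $S$, and $\HH(S)=\F_S^\top\F_S$. Then
\begin{equation}\label{eq:psi}
 \Psi(S)=\tr\big((I+\HH(S))^{-1}Z\big),
\end{equation}
where the symmetric positive definite matrix $Z$ represents the prior covariance in an $L^2$-orthonormal basis \cite[section 2]{HAS}. We call $S$ \emph{$\alpha$-optimal} if $\Psi(S)\le\alpha\min_{S'}\Psi(S')$.

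\subsection{The cost model}
An algorithm is given $n,n_s,n_t,k,\alpha$, and $Z$. It accesses $\F$ only through \emph{solves}, that is, products $\F x$ (forward) and $\F^\top y$ (adjoint). It may be randomized, and it may choose the type and the input of each solve as a measurable function of the earlier answers. Arithmetic is exact and all other computation is free.

This model contains the methods compared in \cite{HAS}. It does not contain methods that use the internal structure of a particular PDE, such as time invariance \cite{VHG}.

\subsection{Gaussian estimates}
Since $D(\alpha)=\frac12\int_1^\alpha(x-1)x^{-2}\,dx$ and $D(e^u)=\frac12u^2\int_0^1(1-t)e^{-tu}\,dt$, we have, for $\alpha>1$,
\begin{equation}\label{eq:D}
 \frac{(\alpha-1)^2}{4\alpha^2}\le D(\alpha)\le\frac{(\alpha-1)^2}{4},\qquad
 x\mapsto D(\alpha^x)/x^2\ \text{ is decreasing on }(0,\infty).
\end{equation}
A matrix is \emph{standard Gaussian} if its entries are independent $\mathcal N(0,1)$ variables. An unmarked norm is the Euclidean or spectral norm.
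\begin{itemize}
\item[(G1)] If $\xi$ is a fixed convex combination of $\chi^2_\nu/\nu$ variables and $x>1$, then $\Prob(\xi\le1/x)\le e^{-\nu D(x)}$ and $\Prob(\xi\ge x)\le e^{-\nu D(1/x)}\le e^{-\nu D(x)}$. These are the Chernoff bounds for $\chi^2_\nu/\nu$. They pass to convex combinations by Jensen's inequality for the moment generating function.
\item[(G2)] If $G\in\R^{d\times j}$ is standard Gaussian and $j\le d$, then each of the events $\sigma_{\max}(G)>\sqrt d+\sqrt j+x$ and $\sigma_{\min}(G)<\sqrt d-\sqrt j-x$ has probability at most $e^{-x^2/2}$ \cite[Theorem II.13]{DS}.
\item[(G3)] If $v_1,\dots,v_N$ have pairwise distances at least $\varepsilon$ and $g$ is a standard Gaussian vector, then $\log N\le C\varepsilon^{-2}(\E\max_i\langle v_i,g\rangle)^2$ with an absolute constant $C$. This is Sudakov's inequality \cite[Theorem 7.4.1]{Ver}.
\end{itemize}

\section{Computing A-optimal designs from forward solves}\label{sec:upper}

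\subsection{A randomized estimator for all binary designs}
We simulate $m$ parameter--data pairs once. To score a design, we regress the simulated parameters on the data that the design would have recorded, and measure the residual. The regression uses $kn_t$ degrees of freedom, so we divide by $m-kn_t$.

\begin{algorithm}[ht]
\caption{A-optimal design from a prior ensemble.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Budget $k$ and an integer $\nu\ge1$. Set $m=kn_t+\nu$.
\STATE Draw independent standard Gaussian matrices $X\in\R^{n\times m}$ and $\Omega\in\R^{n_sn_t\times m}$.
\STATE Compute $Y=\F X+\Omega$, using $m$ forward solves.
\STATE For a design $S$, let $Y_S$ be the rows of $Y$ that belong to $S$, let $\Pi_S$ be the orthogonal projector onto the null space of $Y_S$, and define
\[ \widehat\Psi(S)=\nu^{-1}\|Z^{1/2}X\Pi_S\|_F^2 . \]
\STATE Return a design that minimizes $\widehat\Psi$.
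\end{algorithmic}
\end{algorithm}

All solves in Algorithm~\ref{alg} can run in parallel, and evaluating $\widehat\Psi$ requires no further solves.

\subsection{Error analysis}
\begin{theorem}\label{thm:upper}
Let $\F$ and $Z$ be arbitrary, let $\alpha>1$ and $\delta\in(0,1)$, and take $\nu=\lceil(1+\delta)L/D(\alpha)\rceil$. Then Algorithm~\ref{alg} returns an $\alpha$-optimal design with probability at least
\[ 1-e^{k-\delta L/2}-e^{-\delta^2L/64}. \]
Furthermore, for any $\nu\ge1$ and $x>1$, the bounds $1/x\le\widehat\Psi(S)/\Psi(S)\le x$ hold for all designs simultaneously with probability at least $1-2e^{L+k-\nu D(x)}$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

By the second statement, the last step may be replaced by a greedy, exchange, or branch-and-bound method. Any approximation factor that the method achieves for $\widehat\Psi$ holds for $\Psi$, up to an additional factor $x^2$.

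\section{A matching lower bound for adaptive methods}\label{sec:lower}
We now state the main result.

\begin{theorem}\label{thm:lower}
For every $\alpha_0>1$ and $\delta\in(0,1)$ there are $c>0$ and $M_0$ with the following property. Let $k,n_t\ge1$, $n_s/k\ge M_0$, and $1+(n_s/k)^{-c}\le\alpha\le\alpha_0$. Then there are a dimension $n$, a positive definite matrix $Z$, and a random matrix $\F$ such that every algorithm that uses at most
\[ kn_t+(1-\delta)\frac{L}{D(\alpha)} \]
forward and adjoint solves returns an $\alpha$-optimal design with probability at most $e^{-cL}$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

Theorems~\ref{thm:upper} and \ref{thm:lower} give the formula in the abstract, for any fixed $\alpha>1$ and any fixed success probability in $(0,1)$. They also allow $\alpha-1$ to tend to zero as $(n_s/k)^{-o(1)}$. The two terms of the formula have different sources, which we describe next.

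\subsection{The cost of finding a hidden design}
Let $n_s=kM$, so that $L=k\log M$, and divide the sensors into $k$ groups of size $M$. Let $\Theta\subset\R^{n_s}$ consist of the $e^L$ unit vectors that have one entry $k^{-1/2}$ in each group and zeros elsewhere. The support $S_\theta$ of $\theta\in\Theta$ is a design. For $a>1$, let $\Prob_\theta$ be the law of a matrix $U\in\R^{d\times n_s}$ with independent rows distributed as
\begin{equation}\label{eq:planted}
 \mathcal N\big(0,\ I-(1-1/a)\theta\theta^\top\big).
\end{equation}
In the hard problem, every sensor sees the same scalar signal, together with interference described by its column of $U$. Averaging over $S_\theta$ leaves an interference variance that is $a$ times smaller than for an unrelated design. A good design must therefore overlap $S_\theta$.

\begin{theorem}\label{thm:planted}
For every $a_0>1$, $C_0\ge4a_0^2$, and $\delta,\rho\in(0,1)$ there are $c>0$ and $M_0$ with the following property. Let $M\ge M_0$, $1+M^{-c}\le a\le a_0$, and $d=\lceil C_0L/(a-1)^2\rceil$. Draw $\theta$ uniformly from $\Theta$ and draw $U$ from $\Prob_\theta$. If an algorithm makes at most $(1-\delta)L/D(a)$ adaptive products with $U$ and $U^\top$ and returns a design $S$, then
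\[ \Prob\big(|S\cap S_\theta|>\rho k\big)\le e^{-cL}. \]
\end{theorem}
\begin{proof} See Appendix~\ref{app:planted}. \end{proof}

The number $D(a)$ is the Kullback--Leibler divergence of \eqref{eq:planted} from $\mathcal N(0,I)$, and $L$ is the entropy of $\theta$. This suggests the threshold for an algorithm that only reads rows of $U$. The difficulty is that a product $Uu$ with $u$ correlated with $\theta$ makes later products more informative. This feedback is what drives subspace iteration. A squared correlation $\rho$ costs about $\rho L$ in entropy, but it can add a large multiple of $\rho L$ to the log-likelihood, so counting information does not rule the feedback out. We show that for \emph{two} hidden designs with overlap $\omega$, the feedback changes the logarithm of the second moment by only $O(\rho(\omega+\rho)L)$. This is small compared with the entropy cost $\omega L$ of the overlap.

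\subsection{The cost of several observation times}
The remaining $n_t-1$ readings of each sensor are used to calibrate a strong nuisance signal of rank $r=k(n_t-1)$. The design $S_\theta$ removes this nuisance. An algorithm has to spend $r$ solves before it can see past it.

\begin{lemma}\label{lem:mask}
Let $n_1,n_2>r\ge0$, and let $E\in\R^{n_1\times r}$ and $J\in\R^{r\times n_2}$ be independent standard Gaussian matrices. There is a nondecreasing function $\phi:[0,\infty)\to[0,1]$, depending only on $n_1,n_2,r$, with $\phi(x)\to0$ as $x\to0$ and the following property. Let $\tau>0$, and let $\mathcal A$ be an algorithm that makes $r+q$ products with $W=V+\tau EJ$ and $W^\top$. Then there is an algorithm $\mathcal B$ that makes $q$ products with $V$ and $V^\top$ such that, for every fixed $V$, the outputs of $\mathcal A$ and $\mathcal B$ are within total variation distance $\phi(\|V\|/\tau)$.
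\end{lemma}
\begin{proof} See Appendix~\ref{app:mask}. \end{proof}

\subsubsection*{Summary of computational cost}
Assembling $\F$ costs $\min\{n_sn_t,n\}$ solves, and a low-rank surrogate costs a multiple of the numerical rank. The surrogate remains the better choice when that rank is well below $kn_t+L/D(\alpha)$. Without such structure, Algorithm~\ref{alg} is asymptotically optimal.

The term $L/D(\alpha)$ is not caused by ill-conditioning. For $n_t=1$, with high probability, the hard problem has $\|\HH(S)\|$ bounded in terms of $\alpha$ and $\delta$ for all designs $S$. Conjugate gradients then solves any one of the inverse problems to fixed accuracy in $O(1)$ solves, while choosing among them takes order $k\log(n_s/k)$ solves.

\section{Other criteria}\label{sec:other}

\subsection{Uncertainty reduction and the modified A-optimal criterion}
The objective in \cite{HAS} is $-\Phi(S)$, where $\Phi(S)=\tr Z-\Psi(S)$ is the uncertainty reduction. The choice $Z=I$ gives their modified A-optimal criterion. Relative accuracy in $\Psi$ does not imply relative accuracy in $\Phi$, so we use a second ensemble. Form $Y$ as in Algorithm~\ref{alg}, but with $kn_t+\nu-1$ columns. Draw an independent standard Gaussian $X'\in\R^{n\times\nu}$, compute $Y'=\F Z^{1/2}X'$, and set
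\[ \widehat\Phi(S)=\tr\big(Y_S'^\top(Y_SY_S^\top)^{-1}Y'_S\big). \]
This takes $kn_t+2\nu-1$ forward solves.

\begin{theorem}\label{thm:reduction}
For $\varepsilon\in(0,1]$, the bounds $e^{-\varepsilon}\Phi(S)\le\widehat\Phi(S)\le e^{\varepsilon}\Phi(S)$ hold for all designs with probability at least $1-4e^{L+k-\varepsilon^2\nu/16}$. Conversely, Theorem~\ref{thm:lower} remains true if $\alpha$-optimality is replaced by $\Phi(S)\ge\alpha^{-1}\max_{S'}\Phi(S')$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:other}. \end{proof}

In the range of Theorem~\ref{thm:lower}, the worst-case cost of maximizing $\Phi$ within a factor $1+\varepsilon$ is thus $kn_t+\Theta(L/\varepsilon^2)$. The upper bound covers the modified criterion. The lower bound uses an anisotropic $Z$ and is not claimed for $Z=I$.

\subsection{Sparse least squares}
\begin{corollary}\label{cor:sparse}
Suppose that a vector $z$ is given and that a matrix $A$ with $n_s$ columns is accessible through products with $A$ and $A^\top$. The task is to find a $k$-sparse $w$ for which $\|Aw-z\|^2$ is within a factor $\alpha$ of its minimum over $k$-sparse vectors. With the quantifiers of Theorem~\ref{thm:lower}, $(1+\delta)L/D(\alpha)$ products suffice for success probability $1-e^{-cL}$. On a suitable random input, every adaptive algorithm with at most $(1-\delta)L/D(\alpha)$ products succeeds with probability at most $e^{-cL}$.
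\end{corollary}
\begin{proof} See Appendix~\ref{app:other}. \end{proof}

\section{Conclusion}
We have determined the worst-case number of PDE solves for approximate A-optimal sensor placement, including the leading constant. One solve is needed for each scalar measurement that the design will take, and $1/D(\alpha)$ solves are needed for each unit of entropy in the choice of sensors. A single ensemble of forward runs attains this cost.

Several questions remain. We have not found the sharp constant for the uncertainty reduction, or the optimal order for the modified A-optimal criterion. Our lower bound requires $\alpha-1\ge(n_s/k)^{-c}$, and it would be of interest to describe the transition to the cost of assembling $\F$ as $\alpha$ approaches one. It is also open whether the hard operators can be realized within a specific class of PDEs, such as advection--diffusion equations.

\appendix
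\section{Proofs of bounds}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Fix $S$, and let $C_S=I+\F_S\F_S^\top$ be the covariance of a column of $Y_S$. Gaussian regression gives
\[ X=\F_S^\top C_S^{-1}Y_S+\widetilde X, \]
where $\widetilde X$ is independent of $Y_S$ and has independent $\mathcal N(0,(I+\HH(S))^{-1})$ columns. Almost surely $\Pi_S$ has rank $\nu$, and $X\Pi_S=\widetilde X\Pi_S$. Conditioning on $Y_S$, we see that $\widehat\Psi(S)$ has the law of $\sum_i\lambda_i\xi_i$. Here the $\xi_i$ are independent $\chi^2_\nu/\nu$ variables and the $\lambda_i$ are the eigenvalues of $Z^{1/2}(I+\HH(S))^{-1}Z^{1/2}$, which sum to $\Psi(S)$. (This is the classical law of a Wishart Schur complement \cite[Theorem 3.2.10]{Muir}.) Thus (G1) applies to $\widehat\Psi(S)/\Psi(S)$. There are at most $e^{L+k}$ designs, which proves the second statement.

For the first statement, let $\gamma=\delta/8$ and let $S_*$ be optimal. The output is $\alpha$-optimal if $\widehat\Psi(S_*)\le\alpha^\gamma\Psi(S_*)$ and $\widehat\Psi(S)\ge\alpha^{\gamma-1}\Psi(S)$ for all $S$. By (G1) and \eqref{eq:D}, this fails with probability at most
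\[ e^{-\gamma^2\nu D(\alpha)}+e^{L+k-(1-\gamma)^2\nu D(\alpha)}. \]
Now use $\nu D(\alpha)\ge(1+\delta)L$ and $(1-\gamma)^2(1+\delta)\ge1+\delta/2$. \qed

\subsection{Sparse vectors near a subspace}
The next lemma says that the elements of $\Theta$ that are correlated with a small subspace must often overlap each other.

\begin{lemma}\label{lem:cluster}
Let $P$ be an orthogonal projector on $\R^{n_s}$ of rank at most $q'$, where $q'\ge k$, and let $\rho\in(0,1)$. Let $\mu:\Theta\to[0,\infty)$ vanish unless $\|P\theta\|^2>\rho$. Then, with an absolute constant $C$,
\[
 \Big(\sum_\theta\mu(\theta)\Big)^2\le\exp\Big(\frac{Ck}{\rho}\big(2+\log(q'/k)\big)\Big)\sum_{\langle\theta,\theta'\rangle\ge\rho/8}\mu(\theta)\mu(\theta').
\]
\end{lemma}
\begin{proof}
Let $p=2+\log(q'/k)$ and let $g$ be a standard Gaussian vector. By H\"older's inequality, $\langle P\theta,g\rangle\le k^{1/2-1/p}\|Pg\|_p$ for $\theta\in\Theta$. Also, $\E\|Pg\|_p^p\le p^{p/2}\sum_iP_{ii}^{p/2}\le p^{p/2}q'$. Hence $\E\max_\theta\langle P\theta,g\rangle\le e\sqrt{kp}$.

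Let $v_1,\dots,v_N$ be a maximal $\sqrt\rho/2$-separated subset of $\{P\theta:\mu(\theta)>0\}$. By (G3), $\log N\le Ckp/\rho$. Partition the support of $\mu$ into cells $\Theta_i$ on which $\|P\theta-v_i\|\le\sqrt\rho/2$, and let $m_i$ be the $\mu$-mass of $\Theta_i$. The vector $v_i$ lies in the range of $P$ and has norm greater than $\sqrt\rho$, so $\langle\theta,v_i/\|v_i\|\rangle\ge\sqrt\rho/2$ on $\Theta_i$. Therefore
\[
 \sum_{\theta,\theta'\in\Theta_i}\mu(\theta)\mu(\theta')\langle\theta,\theta'\rangle=\Big\|\sum_{\theta\in\Theta_i}\mu(\theta)\theta\Big\|^2\ge\frac{\rho}{4}m_i^2 .
\]
Pairs with overlap below $\rho/8$ contribute at most $\rho m_i^2/8$, and no overlap exceeds one. The remaining pairs thus have mass at least $\rho m_i^2/8$. Sum over $i$ and use $(\sum_im_i)^2\le N\sum_im_i^2$. The factor $8/\rho$ is absorbed by increasing $C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:planted}}\label{app:planted}
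Write $\kappa=a-1$ and $q=\lfloor(1-\delta)L/D(a)\rfloor$. In this proof, $C$, $C_1$, and the constants in $O(\cdot)$ depend only on $a_0$ and $C_0$. Decreasing $\rho$ strengthens the claim, so we may take $\rho$ small in terms of $a_0,C_0,\delta$. We then choose $c$ small, and finally $M_0$ large. By \eqref{eq:D},
\begin{equation}\label{eq:sizes}
 q\le d,\qquad L\le d,\qquad \kappa^2d\le CL,\qquad q\le4a_0^2M^{2c}L\le n_s .
\end{equation}

By conditioning on its random seed, we may assume that the algorithm is deterministic. We may also assume that it makes exactly $q$ products, that its inputs to $U$ are orthonormal, and that its inputs to $U^\top$ are orthonormal.

Let $\GG_t$ be the $\sigma$-algebra generated by the first $t$ answers. Let $P_t$ and $Q_t$ be the orthogonal projectors onto the spans of the inputs to $U$ and to $U^\top$, respectively, in the first $t$ steps. Write $P_t^\perp=I-P_t$, $Q_t^\perp=I-Q_t$, and $\ell_t=\operatorname{rank}Q_t$. Let $P_{q+1}$ project onto the span of the range of $P_q$ and the coordinate vectors of the output $S$. Then $P_{t+1}$ is $\GG_t$-measurable for $0\le t\le q$. If $|S\cap S_\theta|>\rho k$, then $\|P_{q+1}\theta\|^2>\rho$, and so
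\begin{equation}\label{eq:cross}
 \|P_t\theta\|^2\le\rho<\|P_{t+1}\theta\|^2\quad\text{for some }t\in\{0,\dots,q\}.
\end{equation}
We bound the probability of \eqref{eq:cross} in five steps. Let $\Prob_0$ be the law under which $U$ is standard Gaussian. Then
\begin{equation}\label{eq:density}
 \frac{d\Prob_\theta}{d\Prob_0}=a^{d/2}\exp\big(-\tfrac\kappa2\|U\theta\|^2\big)\le a_0^{d/2}.
\end{equation}

\paragraph{Step 1. Conditioning on the answers.}
The matrices $Q_tU$ and $B_t:=Q_t^\perp UP_t$ are $\GG_t$-measurable. Under $\Prob_0$, conditionally on $\GG_t$, the remaining block $Q_t^\perp UP_t^\perp$ has the law of $Q_t^\perp GP_t^\perp$ with $G$ standard Gaussian. This follows by induction: in bases chosen from the past, each answer reveals exactly one row or column of the remaining block, and the other entries are independent of it.

If step $j$ applies $U$ to $u_j$, let $g_j$ be $Q_{j-1}^\perp Uu_j$ plus a fresh $\mathcal N(0,Q_{j-1})$ vector. Otherwise let $g_j$ be a fresh $\mathcal N(0,I_d)$ vector and put $u_j=0$. Under $\Prob_0$ the $g_j$ are independent standard Gaussian vectors, and $B_t=Q_t^\perp\sum_{j\le t}g_ju_j^\top$. Hence $\|B_t\|\le\|[g_1,\dots,g_q]\|$. Apply (G2) with $x^2=(2+\log a_0)d$, and then \eqref{eq:density}. For a suitable $C_1$ we obtain
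\begin{equation}\label{eq:B}
 \Prob_\theta\big(\max_{t\le q}\|B_t\|^2>C_1d\big)\le e^{-d}\le e^{-L}.
\end{equation}
Define the $\GG_t$-measurable event $\mathcal E_t(\theta)=\{\|P_t\theta\|^2\le\rho,\ \|B_t\|^2\le C_1d\}$.

\paragraph{Step 2. Comparing likelihood ratios.}
Let $T$ have columns $\theta_1,\dots,\theta_j\in\Theta$, where $j\in\{1,2\}$. Let $\Gamma=T^\top T$ and $x\in(0,2]$, and define
\[
 \Lambda_t(x,T)=\E_0\Big[\det(I+x\kappa\Gamma)^{d/2}\exp\big(-\tfrac{x\kappa}2\|UT\|_F^2\big)\,\Big|\,\GG_t\Big].
\]
Then $\E_0\Lambda_t(x,T)=1$. By \eqref{eq:density}, $\Lambda_t(\theta):=\Lambda_t(1,\theta)$ is the density of $\Prob_\theta$ with respect to $\Prob_0$ on $\GG_t$. We claim that on $\bigcap_i\mathcal E_t(\theta_i)$,
\begin{equation}\label{eq:compare}
 x\sum_{i=1}^j\log\Lambda_t(\theta_i)=\log\Lambda_t(x,T)+\frac{\ell_t}2\log\frac{a^{jx}}{\det(I+x\kappa\Gamma)}+O\big(L\rho(\|x\Gamma-I\|+\rho)\big).
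\end{equation}

To prove this, introduce the $j\times j$ matrices
\[ A=x\kappa(I+x\kappa\Gamma)^{-1},\qquad R=T^\top P_tT,\qquad K=T^\top B_t^\top B_tT . \]
By Step 1, in an orthonormal basis of the range of $Q_t^\perp$, the $d-\ell_t$ rows of $Q_t^\perp UT$ are conditionally independent and Gaussian. Their covariance is $\Gamma-R$, and their means are the rows of $B_tT$. For $\xi\sim\mathcal N(v,\Sigma)$ and $\lambda\ge0$,
\[ \E e^{-\lambda\|\xi\|^2/2}=\det(I+\lambda\Sigma)^{-1/2}\exp\big(-\tfrac\lambda2v^\top(I+\lambda\Sigma)^{-1}v\big). \]
Since $I+x\kappa(\Gamma-R)=(I+x\kappa\Gamma)(I-AR)$, this gives the exact formula
\begin{align*}
 \log\Lambda_t(x,T)={}&\frac{\ell_t}2\log\det(I+x\kappa\Gamma)-\frac{x\kappa}2\|Q_tUT\|_F^2\\
 &-\frac{d-\ell_t}2\log\det(I-AR)-\frac12\tr\big((I-AR)^{-1}AK\big).
\end{align*}
On our event, $\|A\|\le2\kappa$, $\tr R\le2\rho$, and $\tr K\le2C_1d\rho$. For $\rho\le1/(8a_0)$, the second line therefore equals
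\[ \tfrac12\tr(A\Delta)+O(\kappa^2d\rho^2),\qquad \Delta=(d-\ell_t)R-K,\qquad \|\Delta\|=O(d\rho). \]
The same expansion for the single column $\theta_i$ and $x=1$ reads
\[ \log\Lambda_t(\theta_i)=\frac{\ell_t}2\log a-\frac\kappa2\|Q_tU\theta_i\|^2+\frac{\kappa}{2a}\Delta_{ii}+O(\kappa^2d\rho^2). \]
Multiply this by $x$, sum over $i$, and subtract the formula for $\log\Lambda_t(x,T)$. The terms containing $Q_tU$ cancel. The terms containing $\Delta$ leave $\frac12\tr\big((\frac{x\kappa}aI-A)\Delta\big)$, and
\[ \frac{x\kappa}aI-A=\frac{x\kappa^2}{a}(I+x\kappa\Gamma)^{-1}(x\Gamma-I) \]
has norm at most $2\kappa^2\|x\Gamma-I\|$. Since $\kappa^2d\le CL$, this proves \eqref{eq:compare}.

\paragraph{Step 3. The likelihood of the true design.}
Apply \eqref{eq:compare} with $j=1$ and $x=1+h$, where $h=\delta/4$. Using $\log(1+y)\ge y-y^2/2$ and \eqref{eq:D}, we have
\[ \log\frac{a^{1+h}}{a+h\kappa}\le h\log a-\frac{h\kappa}{a}+\frac{h^2\kappa^2}{2a^2}\le2h(1+h)D(a). \]
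Since $\ell_tD(a)\le(1-\delta)L$, it follows that
\[ \E_0\big[\Lambda_t(\theta)^{1+h}\one_{\mathcal E_t(\theta)}\big]\le\exp\big(h(1-3\delta/4)L+C\rho L\big). \]
The left side equals $\E_\theta[\Lambda_t(\theta)^h\one_{\mathcal E_t(\theta)}]$. For small $\rho$, Markov's inequality gives
\begin{equation}\label{eq:trunc}
 \Prob_\theta\big(\mathcal E_t(\theta),\ \Lambda_t(\theta)>e^{(1-\delta/2)L}\big)\le e^{-\delta^2L/16+C\rho L}\le e^{-\delta^2L/32}.
\end{equation}

\paragraph{Step 4. Two hidden designs.}
Let $\mu_t(\theta)$ equal $\Lambda_t(\theta)$ on the $\GG_t$-measurable event
\begin{equation}\label{eq:event}
 \mathcal E_t(\theta)\cap\{\Lambda_t(\theta)\le e^{(1-\delta/2)L}\}\cap\{\|P_{t+1}\theta\|^2>\rho\},
\end{equation}
and let it be zero otherwise. Consider $\theta,\theta'\in\Theta$ with overlap $\omega=\langle\theta,\theta'\rangle\in[\rho/8,1]$. Take $T=[\theta,\theta']$ and $x=1/(1+\omega^2)$. Then $\|x\Gamma-I\|\le2\omega$ and $2(1-x)\le\omega$. Since $1\le2x\le2$, Taylor's theorem gives
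\[
 a^{2x}\le1+2x\kappa+x(2x-1)\kappa^2=1+2x\kappa+x^2\kappa^2(1-\omega^2)=\det(I+x\kappa\Gamma).
\]
The term containing $\ell_t$ in \eqref{eq:compare} is thus nonpositive. Using $\rho\le8\omega$, we get
\[ \big(\mu_t(\theta)\mu_t(\theta')\big)^x\le\Lambda_t(x,T)\,e^{C\rho\omega L}. \]
By the truncation in \eqref{eq:event}, we also have $(\mu_t(\theta)\mu_t(\theta'))^{1-x}\le e^{\omega(1-\delta/2)L}$. Multiply the two bounds and take expectations. For small $\rho$,
\begin{equation}\label{eq:second}
 \E_0\big[\mu_t(\theta)\mu_t(\theta')\big]\le e^{\omega(1-\delta/4)L}\le e^{-\delta\rho L/32}\,e^{\omega L}.
\end{equation}

\paragraph{Step 5. Completing the bound.}
Let $\pi_t$ be the probability of \eqref{eq:event} when $\theta$ is uniform and $U\sim\Prob_\theta$. Then $\pi_t=\E_0[|\Theta|^{-1}\sum_\theta\mu_t(\theta)]$. For independent uniform $\theta,\theta'$, the variable $k\omega$ is binomial with parameters $k$ and $1/M$, so $\E e^{\omega L}=\E M^{k\omega}\le2^k$. Apply the Cauchy--Schwarz inequality, then Lemma~\ref{lem:cluster} to each realization of $P_{t+1}$ and $\mu_t$ with $q'=q+k$, and then \eqref{eq:second}. In view of \eqref{eq:sizes},
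\[
 \pi_t^2\le\exp\Big(\frac{Ck}{\rho}\big(1+c\log M+\log\log M\big)+k\log2-\frac{\delta\rho L}{32}\Big)\le e^{-\delta\rho L/64}
\]
for small $c$ and large $M_0$. Together with \eqref{eq:B} and \eqref{eq:trunc}, this bounds the probability of \eqref{eq:cross} by
\[ e^{-L}+(q+1)\big(e^{-\delta^2L/32}+e^{-\delta\rho L/128}\big). \]
Since $q\le4a_0^2Le^{2cL}$ and $L\ge\log M_0$, this is at most $e^{-cL}$ for small $c$ and large $M_0$. \qed

\subsection{Proof of Lemma~\ref{lem:mask}}\label{app:mask}
By scaling, take $\tau=1$. We use induction on $r$; for $r=0$ take $\phi=0$. Condition on the random seed of $\mathcal A$. Suppose that its first product is $Wu$ with $\|u\|=1$; a product with $W^\top$ is treated by transposition.

Let $\xi=\|Ju\|$, which is almost surely positive. Rotate $\R^r$, by a rotation depending only on $Ju$, so that $Ju$ becomes $\xi$ times the first coordinate vector. Splitting off that coordinate gives
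\[ EJ=vh^\top+E'J',\qquad h=\xi u+g . \]
Here $\xi,v,g,E',J'$ are independent, $v\in\R^{n_1}$ and $E'\in\R^{n_1\times(r-1)}$ are standard Gaussian, and $g$ and the $r-1$ rows of $J'$ are independent standard Gaussian vectors in $u^\perp$. Put $\tilde v=v+Vu/\xi$ and $V'=V(I-uh^\top/\xi)$. Then
\[ W=\tilde vh^\top+(V'+E'J'),\qquad V'u=0,\qquad J'u=0 . \]
Replacing $\tilde v$ by an independent standard Gaussian vector changes the joint law of $(\tilde v,h,E',J')$ by at most $\E\min\{1,\|V\|/\xi\}$ in total variation.

After this replacement the law of $(\tilde v,h)$ does not depend on $V$. The algorithm $\mathcal B$ draws this pair itself and answers the first product with $\xi\tilde v$. Each of the remaining $r-1+q$ products reduces to one product with $V'+E'J'$, regarded as a map on $u^\perp$, or with its transpose. By induction, they can be simulated with $q$ products with $V'$ and $V'^\top$. Each of those costs one product with $V$ or $V^\top$.

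If $\phi'$ is the function supplied by the induction and $\|V\|\le x$, the total error is at most
\[ \E\min\{1,x/\xi\}+\E\,\phi'\big(x(1+\|h\|/\xi)\big). \]
The law of $(\xi,\|h\|)$ depends only on the dimensions, and the bound tends to zero with $x$ by dominated convergence. Let $\phi(x)$ be the larger of this bound and its transposed version, capped at one. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
It suffices to treat $n_s=kM$ with $M$ an integer. Indeed, surplus sensors can be given zero rows, and replacing such a sensor by another one never increases $\Psi$. Rounding $n_s/k$ down changes $L$ by at most $k\log2$, which is absorbed by decreasing $\delta$ and $c$. Set
\[
 \gamma=\frac\delta8,\quad a=\alpha^{1+\gamma},\quad a_0=\alpha_0^2,\quad \kappa=a-1,\quad \eta=\frac\gamma7\log\alpha,\quad s^2=\frac a\eta,\quad b^2=\frac{s^4}k,\quad r=k(n_t-1).
\]
Note that $ae^{-6\eta}>\alpha$ and $\eta\ge\gamma\kappa/(14a_0)$.

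\paragraph{Step 1. The interference matrix.}
Draw $\theta$ and $U$ as in Theorem~\ref{thm:planted}. For a design $S$, let $U_S$ be the corresponding columns of $U$, and let $\theta_S$ be the corresponding entries of $\theta$. Given $\theta$, we have
\[ U_S=G_S\big(I-(\kappa/a)\theta_S\theta_S^\top\big)^{1/2} \]
with $G_S\in\R^{d\times k}$ standard Gaussian. There are at most $e^{2L}$ designs. By (G2) with $x=\sqrt{6L}$, except with probability $2e^{-L}$, every singular value of every $G_S/\sqrt d$ is within $4\kappa/\sqrt{C_0}$ of one.

Call $S$ \emph{far} if $|S\cap S_\theta|\le\rho k$, that is, if $\|\theta_S\|^2\le\rho$. Since $\eta/\kappa$ is bounded below, we can choose $C_0$ large and $\rho$ small, in terms of $\alpha_0$ and $\delta$ only, so that on the above event
\begin{equation}\label{eq:geometry}
 \|U\theta\|^2/d\le e^\eta/a,\qquad U_S^\top U_S/d\succeq e^{-\eta}I\quad\text{for every far }S,
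\end{equation}
and $\|U_S\|^2/d\le e^\eta$ for every $S$.

\paragraph{Step 2. The inverse problem.}
The parameter is $(x_0,x)\in\R\times\R^{n_1}$, and $Z=\operatorname{diag}(1,\zeta,\dots,\zeta)$. Let $V\in\R^{n_1\times(n_s+r)}$ have $sU/\sqrt d$ as its upper left block and zeros elsewhere. Let $W=V+\tau EJ$ as in Lemma~\ref{lem:mask}, with $E,J$ independent of $(\theta,U)$, and denote its columns by $w_i$. Split the last $r$ columns into $k$ batches of $n_t-1$. A sensor $i$ in group $j$ records
\[ bx_0+w_i^\top x\qquad\text{and}\qquad \tau'w_l^\top x\quad\text{for each $l$ in batch $j$}, \]
with independent unit noise. This defines $\F$. One solve can be carried out with one product with $W$ or $W^\top$. For $n_t=1$ we have $W=V$, and $\|\HH(S)\|\le s^4+s^2e^\eta$ on the event of Step 1.

We fix $n_1,\tau,\tau',\zeta$ in this order. Let $\Pi$ project onto the orthogonal complement of the range of $E$. That range is a uniformly random subspace of dimension $r$. We can therefore choose $n_1>d+r$ so large that, except with probability $e^{-L}$, we have $\|\Pi v\|^2\ge e^{-\eta}\|v\|^2$ for all $v$ supported on the first $d$ coordinates. Then choose $\tau$ so that $\E\,\phi(\|V\|/\tau)\le e^{-L}$.

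\paragraph{Step 3. Far designs are not $\alpha$-optimal.}
Let $\psi(S)$ be the posterior variance of $x_0$, so that $\psi(S)\le\Psi(S)\le\psi(S)+\zeta n_1$. Revealing $E^\top x$ in addition to the data can only reduce this variance, and it gives the value
\begin{equation}\label{eq:g}
 \psi_E(S)=\frac1{1+g(S)},\qquad g(S)=b^2\,\one^\top(I+V_S^\top\Pi V_S)^{-1}\one ,
\end{equation}
where $V_S$ consists of the columns of $V$ indexed by $S$. On the events of Steps 1 and 2,
\begin{equation}\label{eq:gap}
 g(S)\le\frac{b^2k}{s^2}\,e^{2\eta}\quad\text{for far }S,\qquad
 g(S_\theta)\ge\frac{b^2k}{1+s^2e^\eta/a}\ge\frac{b^2k}{s^2}\,ae^{-2\eta}.
\end{equation}
The second bound uses $v^\top A^{-1}v\ge1/(v^\top Av)$ for a unit vector $v$ and $A\succ0$, together with $a/s^2=\eta$. Since $b^2k=s^4$ and $s^{-2}\le\eta$, we obtain $\Psi(S)\ge e^{-3\eta}/s^2$ for far $S$, and $\psi_E(S_\theta)\le e^{2\eta}/(as^2)$.

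The design $S_\theta$ meets every group, and the last $r$ columns of $W$ almost surely span the range of $E$. Hence $\psi(S_\theta)\to\psi_E(S_\theta)$ almost surely as $\tau'\to\infty$. Choose $\tau'$ large and $\zeta>0$ small so that, outside a further event of probability $e^{-L}$, we have $\Psi(S_\theta)\le e^{3\eta}/(as^2)$. Except with probability $4e^{-L}$, every far design then satisfies
\[ \Psi(S)/\Psi(S_\theta)\ge ae^{-6\eta}>\alpha . \]

\paragraph{Step 4. The output is far.}
Pad the algorithm so that it makes exactly $r+q$ solves, where $q=k+\lfloor(1-\delta)L/D(\alpha)\rfloor$. By \eqref{eq:D}, for large $M$,
\[ qD(a)\le kD(a_0)+(1-\delta)(1+\gamma)^2L\le(1-\delta/2)L . \]
Lemma~\ref{lem:mask} gives an algorithm that makes $q$ products with $U$ and $U^\top$, and for which the joint law of $\theta$ and the output differs by at most $e^{-L}$ in total variation. Apply Theorem~\ref{thm:planted} with $\delta/2$ in place of $\delta$, and call its constant $c'$. The output is far except with probability $e^{-c'L}+e^{-L}$. The success probability is therefore at most $e^{-c'L}+5e^{-L}$, which is at most $e^{-cL}$ for small $c$ and large $M_0$. \qed

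\subsection{Proofs of Theorem~\ref{thm:reduction} and Corollary~\ref{cor:sparse}}\label{app:other}
\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Fix $S$ and let $N_S=\F_SZ\F_S^\top$. The Woodbury formula gives $\Phi(S)=\tr(C_S^{-1}N_S)$, with $C_S$ as in Appendix~\ref{app:upper}. If $\Phi(S)=0$, then $\widehat\Phi(S)=0$, so assume $\Phi(S)>0$.

Given $Y$, the estimator equals $\beta=\tr((Y_SY_S^\top)^{-1}N_S)$ times a convex combination of $\chi^2_\nu$ variables. For fixed $v\ne0$, the ratio $v^\top C_S^{-1}v/v^\top(Y_SY_S^\top)^{-1}v$ has the law $\chi^2_\nu$ \cite[Theorem 3.2.12]{Muir}. Writing $N_S$ as a sum of matrices $vv^\top$ shows that $\beta/\Phi(S)$ is a fixed convex combination of $1/\chi^2_\nu$ variables. Two applications of Jensen's inequality give, for integers $0\le j\le\nu/4$,
\[
 \E\big(\widehat\Phi(S)/\Phi(S)\big)^{\pm j}\le\E(\chi_\nu^2)^{j}\;\E(\chi_\nu^2)^{-j}=\prod_{i=1}^j\frac{\nu+2i-2}{\nu-2i}\le e^{4j^2/\nu}.
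\]
We may assume $\nu\ge8$, since the claim is otherwise vacuous. Markov's inequality with $j=\lfloor\varepsilon\nu/8\rfloor$ bounds each tail by $e^{4/\nu-\varepsilon^2\nu/16}\le2e^{-\varepsilon^2\nu/16}$. A union bound proves the first claim.

For the converse, repeat Appendix~\ref{app:lower} with $b^2=\eta/k$. The bounds \eqref{eq:gap} still hold, and now $g(S)\le\eta$ for all $S$. By \eqref{eq:g}, $\Phi(S)\le g(S)+\zeta n_1$. Moreover, $\Phi(S_\theta)\ge1-\psi(S_\theta)$, which tends to $g(S_\theta)/(1+g(S_\theta))\ge e^{-\eta}g(S_\theta)$ as $\tau'\to\infty$. For large $\tau'$ and small $\zeta$, every far design thus has $\Phi(S_\theta)\ge ae^{-6\eta}\Phi(S)$ with $\Phi(S_\theta)>0$, outside the same exceptional probability. Step 4 is unchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
For the upper bound, compute $A^\top X$ for a standard Gaussian $X$ with $m=k+\nu$ columns. For a support $S$ of size $k$, let $r_S$ be the rank of $X^\top A_S$, which almost surely equals that of $A_S$. The part of $z$ orthogonal to the range of $A_S$ is sketched independently of $X^\top A_S$. Hence $\min_w\|X^\top(A_Sw-z)\|^2$ is the true squared residual times a $\chi^2_{m-r_S}$ variable, where $m-r_S\ge\nu$. Divide by $m-r_S$ and choose the best support. The argument of Appendix~\ref{app:upper} applies, with $\delta/2$ in place of $\delta$. Another $k$ products give $A_S$ and the exact coefficients. The total $\nu+2k$ is at most $(1+\delta)L/D(\alpha)$ for large $M_0$.

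For the lower bound, take $\F$ from Appendix~\ref{app:lower} with $n_t=1$. Let $A$ be $\F^\top$ stacked above the identity, and let $z$ be the coordinate vector of $x_0$. By the Woodbury formula, the minimum of $\|Aw-z\|^2$ over vectors supported on $S$ is $\psi(S)$. Step 3 there shows that $\psi(S)>\alpha\psi(S_\theta)$ for every far $S$, and Step 4 applies to the support of the output, enlarged to size $k$ if necessary.
\end{proof}

\end{document}
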